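# A Short Proof of Optimality for Stopping Rules in Best Arm Identification under Uniform Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study best arm identification in Bernoulli bandits when every arm is pulled in every round. Gupta, Gadhia, Kalyanakrishnan, and Karamchandani showed that two stopping rules, PPR-JD and U-CNF, attain the optimal round complexity as the mistake probability $\delta$ vanishes. We give a simpler proof. It consists of a pathwise inequality for the GLR statistic, which follows from the concavity of entropy, and the variance formula for a stopped sum. It needs no concentration inequality, no tolerance that is later sent to zero, and no Stirling approximation. It also gives more: an explicit two-sided bound on the round complexity, valid for every $\delta$ and on every instance with a unique best arm.**

## I. Introduction

In Best Arm Identification (BAI), a learner samples the arms of a stochastic bandit in order to name the one with the largest mean. In the **fixed budget** setting the number of pulls is prescribed [3]. We work in the **fixed confidence** setting, where a mistake probability $\delta$ is prescribed and the learner tries to stop early.

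Early fixed confidence algorithms relied on elimination [2] and on confidence bounds [4]. Kaufmann et al. [5] gave a general method for lower bounds, and studied a Generalized Likelihood Ratio (GLR) rule for two uniformly sampled arms. Garivier and Kaufmann [6] matched the lower bound under adaptive sampling as $\delta\to0$. Gupta et al. [1] did the same for $K$ Bernoulli arms under *uniform sampling*. They analysed a GLR rule, U-CNF, and a rule built on the prior-posterior ratio (PPR) martingale [7], PPR-JD. Their main result is an asymptotic upper bound on the expected number of rounds [1, Theorem 5], from which they deduce that both rules are optimal [1, Corollaries 6 and 7].

Their proof follows [6]. It writes the expected stopping round as a sum of tail probabilities, and controls the late terms through an event on which all empirical means are accurate. Tail sums remain in use in recent analyses of sequential tests [8]. Agrawal et al. [9] and Degenne and Serré [10] have determined first-order optimal rates in much more general models. Our concern is the analysis of the two particular rules in [1].

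### A. Our Contribution

We prove the main result of [1] without estimating any tail probability. Let $\Lambda(n)$ be the GLR statistic, $D$ its limiting growth rate, and $Z_n$ the largest deviation of an arm's total reward from its expectation. The proof rests on two inequalities:

$$|\Lambda(n)-nD|\le AZ_n,\qquad \mathbb E[Z_T]\le\tfrac12\sqrt{K\,\mathbb E[T]}.$$

The first holds at all rounds at once, with a constant $A$ that depends on the instance. The second holds at every stopping time $T$ with finite mean. Applying them just before and at the stopping round determines the round complexity (Theorem 4). The complete argument is Appendix D. To cover PPR-JD we add one identity for the Beta density (Lemma 2).

The tools are classical. The second inequality comes from Wald's second identity [11], and we truncate the stopping time as in the usual proof of the elementary renewal theorem [12]. The closest methods are those of nonlinear renewal theory [13], [14], which treats a statistic as a perturbed random walk. Also close are the bounds on the time for several random walks to exceed thresholds together, in [15, Appendix A.2] and [16, Appendix C]. Lemma 2 is the standard estimate from the method of types [17, Chapter 11]. Our contribution is to observe that the first inequality holds globally, however the empirical ranking of the arms changes, and that the theorem then reduces to a variance computation. We invoke no renewal theorem.

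The lower bound and the $\delta$-PAC guarantees play no part in this argument. We prove them too, since they are what makes the bound a statement of optimality.

## II. Problem Statement

There are $K\ge2$ arms. In round $i\ge1$, arm $a\in[K]=\{1,\dots,K\}$ yields $X_{a,i}\sim\text{Bernoulli}(\mu_a)$, and all rewards are independent. For the analysis we label the arms so that

$$1\ge\mu_1>\mu_2\ge\dots\ge\mu_K\ge0 .$$

An algorithm has a stopping round $N\in\{1,2,\dots\}\cup\{\infty\}$, which is a stopping time, and it returns an arm if $N<\infty$. For $\delta\in(0,1)$, it is *$\delta$-PAC* if it returns a wrong arm with probability at most $\delta$ on every instance with a unique best arm. Its *round complexity* is $\mathbb E[N]$.

### A. Notation

Logarithms are natural, and $0^0=1$. The binary entropy and relative entropy are

$$H(x)=-x\log x-(1-x)\log(1-x),\qquad d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},$$

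where a term with coefficient zero is zero. As in [1], let $D^*(x,y)=d(x,\frac{x+y}2)+d(y,\frac{x+y}2)$. Expanding the logarithms gives

$$D^*(x,y)=2H\Big(\frac{x+y}2\Big)-H(x)-H(y).\tag{1}$$

We abbreviate

$$L=\log(1/\delta),\qquad D=D^*(\mu_1,\mu_2)>0,\qquad m=\frac{\mu_1+\mu_2}2\in(0,1).$$

After $n$ rounds, arm $a$ has total reward $s_a^n=\sum_{i\le n}X_{a,i}$ and empirical mean $\hat\mu_a=s_a^n/n$. The arms with the two largest empirical means are $\alpha_1$ and $\alpha_2$, in that order, with ties broken arbitrarily. The GLR statistic is

$$\Lambda(n)=nD^*(\hat\mu_{\alpha_1},\hat\mu_{\alpha_2}),\qquad\Lambda(0)=0 .$$

Finally, $Z_n=\max_a|s_a^n-n\mu_a|$.

## III. Lower Bound on the Round Complexity

The benchmark is the following bound [1, Corollary 2]. Appendix A recalls its standard proof, which is the change of measure of [5].

*Proposition 1 (Lower Bound):* Every $\delta$-PAC algorithm satisfies

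$$\mathbb E[N]\ge\frac{\log(1/(2.4\delta))}{D}.$$

A family of $\delta$-PAC rules is therefore called *asymptotically optimal* if $\mathbb E[N]/L\to1/D$ as $\delta\to0$ on every instance.

## IV. δ-PAC Stopping Rules and Their Round Complexity

### A. The Prior-Posterior Ratio Rule

Under a uniform prior, an arm with $s$ successes in $n$ rounds has posterior density

$$g_s(p)=(n+1)\binom ns p^s(1-p)^{n-s},\qquad p\in[0,1].$$

For two arms with $s$ and $t$ successes, let

$$F_n(s,t)=\max_{p\in[0,1]}g_s(p)\,g_t(p).$$

The maximum is attained at $p=(s+t)/(2n)$. The rule PPR-JD of [1] thus reads as follows.

> **PPR-JD.** Return $\alpha_1$ at the first round $n\ge1$ with $F_n(s^n_{\alpha_1},s^n_{\alpha_2})\le\dfrac{\delta}{K-1}$.

Its statistic is always close to the GLR statistic, as we show in Appendix B.

*Lemma 2 (PPR and GLR Statistics):* For every $n\ge1$,

$$\Lambda(n)-2\log(n+1)\le-\log F_n(s^n_{\alpha_1},s^n_{\alpha_2})\le\Lambda(n).$$

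### B. Chernoff's Rule

The second rule of [1] uses the threshold of [6, Theorem 10].

> **U-CNF.** Return $\alpha_1$ at the first round $n\ge1$ with $\Lambda(n)>\log\dfrac{2nK(K-1)}{\delta}$.

The next guarantee is known from [1], which builds on [6] and [7].

*Proposition 3 (Correctness):* PPR-JD and U-CNF are $\delta$-PAC.

Appendix C treats both rules together. It replaces the calculus in [1, Appendix D] by one ratio of binomial probabilities.

### C. Asymptotic Optimality of the Rules

Let $\kappa(p)=H(p)/\min(p,1-p)$ for $0<p<1$, let $\kappa(0)=\kappa(1)=0$, and put

$$A=\kappa(\mu_1)+\kappa(\mu_2)+2\kappa(m).$$

*Theorem 4 (Round Complexity):* Let $c\ge0$, and let $N\ge1$ be a stopping time such that

1. $\Lambda(n)\le L+c+2\log(n+1)$ for all $1\le n<N$;
2. $\Lambda(N)\ge L-c$ if $N<\infty$.

Then $\mathbb E[N]$ is finite, and

$$\left|\sqrt{\mathbb E[N]}-\sqrt{\frac LD}\right|\le\frac BD,\qquad\text{where } B=c+D+2+A+\frac{A\sqrt K}2 .$$

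The proof is in Appendix D. If $c$ does not depend on $\delta$, then neither does $B$, and squaring gives

$$\mathbb E[N]=\frac{\log(1/\delta)}{D^*(\mu_1,\mu_2)}+O\Big(\sqrt{\log(1/\delta)}\Big)\qquad\text{as }\delta\to0.\tag{2}$$

*Corollary 5 (Threshold Rules and U-CNF):* For every constant $C>0$, the rule that stops as soon as $\Lambda(n)>\log(Cn/\delta)$ satisfies (2). In particular, U-CNF is asymptotically optimal.

*Corollary 6 (PPR-JD):* PPR-JD satisfies (2) and is asymptotically optimal.

For Corollary 5, both conditions of Theorem 4 hold with $c=|\log C|$. For Corollary 6, take $c=\log(K-1)$. PPR-JD stops as soon as $-\log F_n\ge L+c$, so the left inequality of Lemma 2 gives condition 1 and the right inequality gives condition 2.

Since (2) implies $\mathbb E[N]/\log(1/\delta)\to1/D^*(\mu_1,\mu_2)$, these corollaries contain Theorem 5 and Corollaries 6 and 7 of [1].

## V. Comparison of the Proofs

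Table I lists the steps of the proof in [1] and what replaces them.

**TABLE I.** Ingredients of the two proofs.

| Task | Gupta et al. [1] | This paper |
|---|---|---|
| Compare $\Lambda(n)$ with $nD$ | Good event, with radii chosen from a tolerance $\epsilon$ | Chord slopes of $H$ |
| Control the randomness | Chernoff bound, union bound, tail sum | Variance of a stopped sum |
| Solve for the number of rounds | Inversion of $c_1x\ge\log(c_2x)$, from [6, Lemma 18] | Difference of two squares |
| Pass to the limit | $\delta\to0$, then $\epsilon\to0$ | Bound holds for each $\delta$ |
| Transfer to PPR-JD | Stirling's formula, a data-dependent threshold, a second run of the argument | Lemma 2 |

The good-event argument can be written more compactly than in [1]. Even then it needs a tolerance, a summable deviation bound, and a cutoff round at which to split the sum. Our proof has none of these.

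It also treats all instances at once. As written, [1, Appendix E] chooses a radius smaller than half of every gap between means, and so needs a minor repair when suboptimal arms tie. The constant $C'$ in [1, Appendix F] is infinite when $\mu_1=1$ or $\mu_2=0$. Theorem 4 and Lemma 2 cover these cases.

## VI. Conclusion

The optimality of PPR-JD and U-CNF follows from the concavity of entropy and the variance of a stopped sum. The same argument proves that the limiting ratio exists and bounds the error at each $\delta$. We have not optimised the constant $B$. We also make no claim about adaptive sampling, where the sampling proportions must be controlled as well.

## References

[1] V. Gupta, Y. Gadhia, S. Kalyanakrishnan, and N. Karamchandani, "Optimal stopping rules for best arm identification in stochastic bandits under uniform sampling," in *Proc. IEEE ISIT*, 2024.

[2] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, pp. 1079–1105, 2006.

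[3] J.-Y. Audibert, S. Bubeck, and R. Munos, "Best arm identification in multi-armed bandits," in *Proc. COLT*, 2010, pp. 41–53.

[4] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone, "PAC subset selection in stochastic multi-armed bandits," in *Proc. ICML*, 2012, pp. 655–662.

[5] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, vol. 17, pp. 1–42, 2016.

[6] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proc. COLT*, 2016, pp. 998–1027.

[7] I. Waudby-Smith and A. Ramdas, "Confidence sequences for sampling without replacement," in *Proc. NeurIPS*, 2020.

[8] R. J. Sandoval, I. Waudby-Smith, and M. I. Jordan, "Multi-armed sequential hypothesis testing by betting," arXiv:2603.17925, 2026.

[9] S. Agrawal, A. Ram, and A. Ramdas, "On stopping times of power-one sequential tests: Tight lower and upper bounds," arXiv:2504.19952, version of December 2026.

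[10] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673, 2026.

[11] Y. S. Chow, H. Robbins, and H. Teicher, "Moments of randomly stopped sums," *Ann. Math. Statist.*, vol. 36, pp. 789–799, 1965.

[12] A. Gut, *Stopped Random Walks: Limit Theorems and Applications*. Springer, 1988.

[13] T. L. Lai and D. Siegmund, "A nonlinear renewal theory with applications to sequential analysis II," *Ann. Statist.*, vol. 7, pp. 60–76, 1979.

[14] A. Gut, "First passage times for perturbed random walks," *Sequential Anal.*, vol. 11, pp. 149–179, 1992.

[15] Y. Song and G. Fellouris, "Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals," arXiv:1603.02791, 2016.

[16] J. Liu and Y. Song, "Sequential multiple testing: A second-order asymptotic analysis," arXiv:2603.04685, 2026.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

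[18] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inf. Theory*, vol. 41, pp. 653–664, 1995.

## Appendix A: Proof of Proposition 1

*Proof:* We may assume $\delta<1/2$ and $\mathbb E[N]<\infty$. For $m<m'<1$, let $\mathbb P'$ be the law of the instance $(m,m',\mu_3,\dots,\mu_K)$, whose unique best arm is 2. Let $W$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb P'$ over the first $N$ rounds. Wald's first identity gives

$$\mathbb E[W]=\mathbb E[N]\big(d(\mu_1,m)+d(\mu_2,m')\big).$$

Let $G$ be either of the events "arm 1 is returned" and "another arm is returned". Then $\mathbb P'(G)\ge\mathbb E[e^{-W}\mathbf 1_G]$, so Jensen's inequality gives $\mathbb E[W\mathbf 1_G]\ge\mathbb P(G)\log(\mathbb P(G)/\mathbb P'(G))$.

Adding the two inequalities yields $\mathbb E[W]\ge d(x,y)$, where $x\ge1-\delta$ and $y\le\delta$ are the probabilities of returning arm 1 under $\mathbb P$ and $\mathbb P'$. Hence

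$$\mathbb E[W]\ge d(1-\delta,\delta)\ge\log(1/(2.4\delta)),$$

the last step being a numerical inequality from [5]. Let $m'\downarrow m$. ∎

## Appendix B: Proof of Lemma 2

*Proof:* By the definition of $d$, we have $g_s(p)=g_s(s/n)\,e^{-nd(s/n,\,p)}$. Taking $p=(s+t)/(2n)$ gives

$$F_n(s,t)=g_s(s/n)\,g_t(t/n)\,e^{-nD^*(s/n,\,t/n)}.\tag{3}$$

Now $g_s(s/n)\ge1$, because it is the maximum of a probability density on $[0,1]$. Also $g_s(s/n)\le n+1$, because it is $n+1$ times a binomial probability. The same bounds hold for $g_t(t/n)$. Take logarithms in (3). ∎

## Appendix C: Proof of Proposition 3

*Proof:* Fix $a\ne1$ and put $\delta'=\delta/(K-1)$. For each rule we give a law $\mathbb Q$ on the reward sequences of arms $a$ and 1 with the following property. If the rule returns $a$ at round $n$, then the history $h$ of these two arms up to round $n$ satisfies

$$\mathbb P(h)\le\delta'\,\mathbb Q(h).\tag{4}$$

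This suffices, by the argument for Ville's inequality. The histories at which (4) first holds are disjoint events, so their total $\mathbb P$-probability is at most $\delta'$. Summing over $a\ne1$ gives $\delta$.

Suppose then that $a=\alpha_1$ is returned at round $n$. Write $s=s_a^n$, $t=s_{\alpha_2}^n$, and $r=s_1^n$. Both rules stop only if $\Lambda(n)>0$ (for PPR-JD, by Lemma 2), so $s>t\ge r$.

The function $(p,q)\mapsto g_s(p)g_r(q)$ is log-concave and is largest at $(s/n,r/n)$. Since $s>r$ and $\mu_a<\mu_1$, the segment from that point to $(\mu_a,\mu_1)$ meets the diagonal. The value at the meeting point is at least the value at $(\mu_a,\mu_1)$, so

$$g_s(\mu_a)\,g_r(\mu_1)\le F_n(s,r).\tag{5}$$

*PPR-JD.* For $r\le j<t$, the point $p=(s+j)/(2n)$ satisfies $j+1\le np<n$. Hence

$$\frac{g_{j+1}(p)}{g_j(p)}=\frac{np}{j+1}\cdot\frac{n-j}{n-np}\ge1,$$

which gives $F_n(s,j)\le F_n(s,j+1)$. Therefore $F_n(s,r)\le F_n(s,t)\le\delta'$. Let $\mathbb Q$ be the mixture in which the two means are independent and uniform. By Bayes' rule, $\mathbb P(h)=g_s(\mu_a)g_r(\mu_1)\mathbb Q(h)$, so (5) gives (4).

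*U-CNF.* Here we follow [6]. For $0<y<x$, identity (1) gives $\partial_yD^*(x,y)=H'(\frac{x+y}2)-H'(y)\le0$. Thus

$$nD^*(s/n,r/n)\ge\Lambda(n)>\log(4n/\delta'),$$

where we used $K\ge2$. Let $\hat{\mathbb P}(h)$ be the likelihood of $h$ at the empirical means. By (5) and (3), $\mathbb P(h)\le\delta'\,\hat{\mathbb P}(h)/(4n)$.

We now use the Krichevsky–Trofimov bound ([18]; see also [6, Lemma 11]). It states that the maximum Bernoulli likelihood of a binary string of length $n\ge1$ is at most $2\sqrt n$ times its probability under the $\text{Beta}(\frac12,\frac12)$ mixture. Let $\mathbb Q$ be the product of two such mixtures. Then $\hat{\mathbb P}(h)\le4n\,\mathbb Q(h)$, and (4) follows. ∎

## Appendix D: Proof of Theorem 4

*Proof:* **The pathwise inequality.** Fix $0<p<1$. Since $H$ is concave, the slope of a chord from $p$ lies between the slopes of the chords to 1 and to 0, which are $-H(p)/(1-p)$ and $H(p)/p$. Thus

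$$|H(x)-H(p)|\le\kappa(p)\,|x-p|\qquad\text{for all }x\in[0,1].$$

Every empirical mean is within $Z_n/n$ of its true mean. So the $i$-th largest empirical mean is within $Z_n/n$ of the $i$-th largest true mean: $|\hat\mu_{\alpha_i}-\mu_i|\le Z_n/n$. Applying the chord bound to the three terms of (1) gives, almost surely,

$$|\Lambda(n)-nD|\le AZ_n\qquad\text{for all }n\ge0.\tag{6}$$

(If $\mu_1=1$ then $\hat\mu_{\alpha_1}=1$, and if $\mu_2=0$ then $\hat\mu_{\alpha_2}=0$. The corresponding term of (1) then contributes no error.)

**The variance of a stopped sum.** For a stopping time $T$ with finite mean,

$$s_a^T-T\mu_a=\sum_{i\ge1}(X_{a,i}-\mu_a)\,\mathbf 1\{T\ge i\}.$$

The event $\{T\ge i\}$ is decided before round $i$. The terms are therefore orthogonal, with second moments at most $\mathbb P(T\ge i)/4$. Hence $\mathbb E[(s_a^T-T\mu_a)^2]\le\mathbb E[T]/4$. Bounding $Z_T^2$ by the sum of these $K$ squares gives

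$$\mathbb E[Z_T]\le\sqrt{\mathbb E[Z_T^2]}\le\tfrac12\sqrt{K\,\mathbb E[T]}.\tag{7}$$

**Just before stopping.** Let $T=\min(N,k)$ for an integer $k\ge1$. Condition 1 holds at $n=T-1$, trivially so if $T=1$. By (6) and $Z_{T-1}\le Z_T+1$,

$$DT\le D+\Lambda(T-1)+AZ_{T-1}\le L+(c+D+A)+2\log T+AZ_T .$$

Take expectations and use (7), together with $1\le\sqrt{\mathbb E[T]}$ and $\mathbb E[\log T]\le\log\mathbb E[T]\le\sqrt{\mathbb E[T]}$. The result is

$$D\,\mathbb E[T]\le L+B\sqrt{\mathbb E[T]}.$$

This bounds $\mathbb E[T]$ independently of $k$. By monotone convergence, $\mathbb E[N]$ is finite and satisfies the same inequality.

**At stopping.** Condition 2 and (6) give $L\le c+DN+AZ_N$. By (7), it follows that $L\le D\,\mathbb E[N]+B\sqrt{\mathbb E[N]}$. We have shown that

$$\Big|\mathbb E[N]-\frac LD\Big|\le\frac BD\sqrt{\mathbb E[N]}.$$

Dividing by $\sqrt{\mathbb E[N]}+\sqrt{L/D}$ completes the proof. ∎
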